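\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\idle}{\mathrm{i}}
\newcommand{\new}{\mathrm{n}}
\newcommand{\retx}{\mathrm{x}}

\title{Sharp Finite-Battery Asymptotics and the Effect of Harvest Correlation on the Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum average age of information (AoI) is studied for a transmitter with a battery of capacity $B$, Markov energy arrivals, a sensing cost and hybrid automatic repeat request (HARQ). Time is slotted, the statistics are known, and the age is capped at a value that is large compared with the time needed to harvest the energy of one delivery. We determine how fast the optimal AoI approaches its value under an average energy constraint. For all but finitely many mean harvesting rates the excess is $\Theta(e^{-\theta^*B})$, where $\theta^*$ is given by eigenvalue equations that do not involve the battery. At the remaining rates the excess is asymptotic to an explicit constant divided by $B$. We then ask whether temporal correlation in the harvest is harmful. Slowing down the harvesting chain strictly increases the optimal AoI for all sufficiently large batteries. For on-off harvesting with nonnegative correlation, unit transmission cost, no sensing cost and no packet combining, the optimal AoI is nondecreasing in the correlation for every battery. With HARQ this is false: for every battery there is a protocol for which correlation lowers the optimal AoI by a fixed fraction.
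\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy needs a battery to bridge the periods in which nothing is harvested. Its designer must decide how large this battery should be, and how the answer depends on the burstiness of the source. When the sensor reports a changing process, the natural figure of merit is the age of information (AoI), the age of the freshest sample held by the receiver.

For Poisson energy arrivals and an error-free channel, age-optimal policies for a finite battery are characterized in \cite{Bacinoglu,Arafa}, and a policy that becomes optimal as the battery grows is given in \cite{Wu}. Erasures are treated in \cite{Feng} for an infinite battery, and rateless coding in \cite{Rateless} for a unit battery. Ceran, G\"und\"uz and Gy\"orgy studied hybrid automatic repeat request (HARQ) under an average resource constraint in \cite{CGG19}. In \cite{CGG} they combined HARQ with a sensing cost, a finite battery and Markov energy harvesting (EH), and reported two numerical findings. First, a finite battery comes close to the performance under an average constraint, but the capacity needed depends strongly on the harvesting rate. Second, temporal correlation in the harvest increases the optimal AoI.

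The loss due to finite storage has been analyzed in simpler models. For a smooth concave utility of the instantaneous power, a loss of order $(\log B)^2/B^2$ is achieved in \cite{SK}. Large deviations are used to design storage controllers in \cite{Edalat}. For allocation with i.i.d.\ supply and demand, \cite{Onyeze} shows a transition from a loss of order $1/B$ to an exponentially small loss, and finds the exponent up to constant factors. In a HARQ link, by contrast, the energy demand is itself a controlled Markov process, and the policy shapes its fluctuations.

Policies for correlated harvesting are studied in \cite{Michelusi}. The claim that a slower random environment makes an \emph{uncontrolled} queue worse goes back to Ross \cite{Ross}, and is proved under monotonicity conditions in \cite{CCP}. Such results do not apply to an optimally controlled system, because a more correlated harvest is also more predictable.

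In this paper we address both findings of \cite{CGG} analytically. The first three results below require the mean harvesting rate to exceed the first corner of the age-energy trade-off curve, which holds whenever the cap on the age is large enough.
\begin{itemize}
\item Between the corners of this curve, the excess AoI due to the battery is $\Theta(e^{-\theta^*B})$, and we identify $\theta^*$ exactly. This covers every HARQ error profile, every sensing cost and every Markov harvest allowed by the model.
\item At a corner the excess is $\kappa\sigma^2/(2B)+O(B^{-2}\log B)$. Here $\kappa$ is the jump in slope, and $\sigma^2$ is the sum of the asymptotic variances of harvest and consumption.
\item For each fixed link, slowing down the harvesting chain strictly increases the optimal AoI once the battery is large enough.
\item For on-off harvesting, unit transmission cost, no sensing cost and no combining, the optimal AoI is nondecreasing in the correlation coefficient $\rho\in[0,1)$ for \emph{every} battery.
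\item For every battery there is a HARQ link on which correlation \emph{reduces} the optimal AoI by a fixed fraction. The second finding of \cite{CGG} is therefore not a general law.
\end{itemize}
The analysis draws on risk-sensitive control \cite{HM}, effective bandwidths \cite{KWC}, and the second-moment calculation for regulated Brownian motion \cite{Harrison}. Switching between two spending rates at a storage threshold appears in \cite{SK,Onyeze}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:mdp} its relaxation to an average constraint. Sections~\ref{sec:battery} and~\ref{sec:corr} treat battery size and correlation, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}
\label{sec:model}

We use the model of \cite{CGG}. In slot $t$ the transmitter idles ($A_t=\idle$), senses and sends a new update ($A_t=\new$), or retransmits the last undecoded update ($A_t=\retx$). These actions consume
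\[
u(\idle)=0,\qquad u(\retx)=E^{\mathrm{tx}},\qquad u(\new)=\bar u\triangleq E^{\mathrm s}+E^{\mathrm{tx}}
\]
units of energy, where $E^{\mathrm s}\ge0$ and $E^{\mathrm{tx}}\ge1$ are integers.

The \emph{link state} is $X_t=(\Delta^{rx}_t,\Delta^{tx}_t,R_t)$. It consists of the age at the receiver, the age of the latest sample, and the retransmission count. Ages are capped at $\Dm\ge2$ and the count at $R_{\max}\ge1$. Action $\retx$ requires $R_t\ge1$. Given the past, a new update fails with probability $g(0)$ and a retransmission with probability $g(R_t)$, where
\[
1>g(0)\ge g(1)\ge\dots\ge g(R_{\max})>0.
\]
The outcome is fed back at once, and the state changes as follows.
\begin{itemize}
\item $\Delta^{tx}_{t+1}=1$ if $A_t=\new$. Otherwise $\Delta^{tx}_{t+1}=\min(\Delta^{tx}_t+1,\Dm)$.
\item $\Delta^{rx}_{t+1}=\Delta^{tx}_{t+1}$ after a success. Otherwise $\Delta^{rx}_{t+1}=\min(\Delta^{rx}_t+1,\Dm)$.
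\item $R_{t+1}=0$ after a success or if $\Delta^{tx}_{t+1}=\Dm$. Otherwise $R_{t+1}$ equals $R_t$, $1$ or $\min(R_t+1,R_{\max})$ after $\idle$, $\new$ or $\retx$, respectively.
\end{itemize}
When $R_t=0$ the value of $\Delta^{tx}_t$ is irrelevant, and we write $[\delta]$ for the state with receiver age $\delta$. Let $\mathcal X$ be the set of states accessible from $[1]$, and $\delta(x)$ the receiver age in state $x$. On $\mathcal X$, $R_t\ge1$ implies $\Delta_t^{tx}<\Delta_t^{rx}$. We write $Pf(x,a)=\E[f(X_{t+1})\mid X_t=x,A_t=a]$.

The harvest $E_t$ is an irreducible Markov chain on a finite set $\mathcal E$ of nonnegative integers, independent of the channel. Its transition matrix $P_E$ satisfies $P_E(e,0)>0$ for all $e$. Its largest value is $E_{\max}$ and its stationary mean is $p>0$. The battery level obeys
\begin{equation}\label{eq:battery}
u(A_t)\le b_t,\qquad b_{t+1}=b_t+E_t-u(A_t)-O_t,
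\end{equation}
where $O_t=\max(b_t+E_t-u(A_t)-B,0)$ is the overflow and $b_0=0$. A policy may use all current and past values of $(X_t,E_t,b_t)$. We denote by $\mathcal F_t$ the history up to and including $A_t$.

\begin{problem}\label{prob}
Find $J_B\triangleq\inf_\pi J(\pi)$ over the policies satisfying \eqref{eq:battery}, where
\[
J(\pi)\triangleq\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}\Delta^{rx}_t .
\]
\end{problem}

This is a finite Markov decision process (MDP), and its value does not depend on the initial state. Indeed, idling leads in finite expected time to a full battery, link state $[\Dm]$ and any chosen harvest state. From there one can imitate a policy for any other initial state, simulating the retransmissions of its initial packet, and the two ages agree after $\Dm$ slots. We use standard facts about finite MDPs \cite{Puterman} without further comment. The letters $c$ and $C$ denote positive constants that do not depend on $B$.

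\section{MDP Formulation under an Average Constraint}
\label{sec:mdp}

Let $\mathcal M$ be the polytope of stationary state-action distributions of the link without a battery. Its vertices are the stationary laws of recurrent classes of deterministic stationary policies. Writing $\mu(f)$ for the mean of $f$ under $\mu$, the age-energy trade-off is
\begin{equation}
F(p)\triangleq\min\{\mu(\delta):\mu\in\mathcal M,\ \mu(u)\le p\}.
\end{equation}
The function $F$ is convex, nonincreasing and piecewise linear, with $F(0)=\Dm$. We call its breakpoints $0<p_1<\dots<p_K$ the \emph{corners}. It is constant beyond $p_K$.

The asymptotic results assume $p>p_1$. This excludes only the range in which it is as good to let the age rest at its cap as to pay for updates. If $p\le p_1$, then $\Dm=2F(p/2)-F(p)$. Hence
\begin{equation}\label{eq:suff}
\Dm\ge 2F(p/2)\quad\Longrightarrow\quad p>p_1.
\end{equation}
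Sending new updates at random gives $F(p/2)\le\max(1,2\bar u/p)/(1-g(0))$. In particular, $p>p_1$ for the values $\bar u=2$, $p=g(0)=1/2$, $\Dm=40$ used in \cite{CGG}.

The link MDP is communicating. So for each $\lambda\ge0$ there are a number $\gamma_\lambda$ and a function $h_\lambda$ such that
\begin{equation}\label{eq:d}
d_\lambda(x,a)\triangleq\delta(x)+\lambda u(a)-\gamma_\lambda+Ph_\lambda(x,a)-h_\lambda(x)
\end{equation}
satisfies $\min_a d_\lambda(x,a)=0$ for all $x$. An action is \emph{tight} at $x$ if $d_\lambda(x,a)=0$, and a policy is tight if it uses only tight actions.

By linear programming duality, $F(p)=\max_{\lambda\ge0}(\gamma_\lambda-\lambda p)$. A maximizer is called a \emph{price} at $p$; equivalently, $-\lambda$ is a subgradient of $F$ at $p$. If $p>p_1$, every price satisfies $\gamma_\lambda<\Dm$. Summing \eqref{eq:battery} and \eqref{eq:d} over time shows that, for every price and every feasible policy,
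\begin{equation}\label{eq:gap}
J(\pi)-F(p)=\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}\big(d_\lambda(X_t,A_t)+\lambda O_t\big).
\end{equation}
Thus the whole excess comes from actions that are not tight and from overflow.

\subsection{Structure of the Tight Policies}

Rare events could be governed by states that some tight policies never visit. The following lemma rules this out. Its main ingredient is that no packet needs to be retransmitted longer than one sent at the maximal age.

\begin{lemma}\label{lem:structure}
Let $\lambda$ be a price at $p>p_1$.
\begin{enumerate}
\item[(a)] Any $\Dm$ consecutive tight actions include $\new$. In particular, $[1]$ is accessible from every state under every tight stationary policy.
\item[(b)] There is a set $\mathcal Z\subseteq\mathcal X$ with two properties. Each state of $\mathcal Z$ is accessible from every state under every tight stationary policy. From every state, some tight policy surely reaches $\mathcal Z$ in a bounded number of slots.
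\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

\subsection{Fluctuations of Harvest and Consumption}

For real $s$, consider the two eigenvalue equations
\begin{align}
e^{\Lambda(s)}v_s(i)&=e^{si}\sum_{j\in\mathcal E}P_E(i,j)v_s(j),&& i\in\mathcal E,\label{eq:Lambda}\\
e^{\Gamma(s)}\psi_s(x)&=\min_{a\text{ tight at }x}e^{su(a)}P\psi_s(x,a),&& x\in\mathcal X,\label{eq:Gamma}
\end{align}
with strictly positive $v_s$ and $\psi_s$. The first has a solution by the Perron--Frobenius theorem and depends only on the harvest. The second depends only on the link and the price. Let $\pi_s$ be a stationary link policy attaining the minimum in \eqref{eq:Gamma}, and put
\[
\Psi(\theta)\triangleq\Gamma(\theta)+\Lambda(-\theta).
\]

\begin{lemma}\label{lem:eigen}
Let $\lambda$ be a price at $p>p_1$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:Gamma} has a positive solution for every $s$. The eigenvalue is unique and continuous in $s$.
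\item[(b)] $\Psi(\theta)>0$ for all large $\theta$. If $F$ has slope $-\lambda$ just left of $p$, then $\Psi(\theta)<0$ for small $\theta>0$. If $F$ has slope $-\lambda<0$ just right of $p$, then $\Psi(-\theta)<0$ for small $\theta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:eigen}.\end{proof}

\section{Effect of the Battery Size}
\label{sec:battery}

\subsection{Rates between Corners}

Suppose that $p>p_1$ is not a corner, and let $\lambda=-F'(p)$. Define the outage and overflow exponents
\begin{equation}\label{eq:thetas}
\theta_+\triangleq\sup\{\theta>0:\Psi(\theta)\le0\},\qquad
\theta_-\triangleq\sup\{\theta>0:\Psi(-\theta)\le0\}.
\end{equation}
If $\lambda=0$, overflow is free and we set $\theta_-=\infty$ instead. By Lemma~\ref{lem:eigen}, $0<\theta_+<\infty$ and $0<\theta_-\le\infty$.

\begin{theorem}\label{thm:exp}
Let $p>p_1$ not be a corner, and define $\theta^*$ by
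\[
\frac1{\theta^*}=\frac1{\theta_+}+\frac1{\theta_-}.
\]
Then, for all sufficiently large $B$,
\[
c\,e^{-\theta^*B}\le J_B-F(p)\le C\,e^{-\theta^*B}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

The policy attaining the upper bound is simple. Apart from a recovery rule near the empty battery, it switches between two stationary link policies at a single battery level, within a constant of $B\theta^*/\theta_+$. It never looks at the harvest state. Observing that state can therefore reduce the excess by at most a constant factor.

\subsection{Rates at a Corner}

At a corner the mean consumption cannot be changed in both directions at one price, and the battery behaves like a regulated random walk. Let $-\lambda^+$ and $-\lambda^-$ be the left and right slopes of $F$ at $p$, and let $\kappa=\lambda^+-\lambda^->0$. Let
\[
\sigma_E^2=\lim_{n\to\infty}\frac1n\Var\sum_{t<n}E_t,\qquad
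\sigma_U^2=\min\,\lim_{n\to\infty}\frac1n\Var\sum_{t<n}u(A_t).
\]
The minimum is over stationary link policies started in a stationary law $\mu$ with $\mu(u)=p$ and $\mu(\delta)=F(p)$.

\begin{theorem}\label{thm:corner}
Let $p>p_1$ be a corner. Then $\sigma_E^2>0$ and
\[
J_B-F(p)=\frac{\kappa\,(\sigma_E^2+\sigma_U^2)}{2B}+O\!\left(\frac{\log B}{B^2}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:corner}.\end{proof}

\subsection{Example: No Packet Combining}

Let $g\equiv q$, $E^{\mathrm s}=0$ and $E^{\mathrm{tx}}=1$. Retransmission is then useless and $h_\lambda$ is increasing in the age. So, as in \cite{CGG19}, the corners belong to the policies that transmit whenever the age is at least $m$. Between deliveries, such a policy has $m-1$ idle slots and a geometric number of attempts. Its mean consumption is $p(m)=1/((1-q)m+q)$.

For $1\le m\le\Dm-2$ and $p(m+1)<p<p(m)$, the exponents $\theta_+$ and $\theta_-$ are, respectively, the positive roots of
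\[
(1-q)e^{(m+1)\Lambda(-\theta)}+qe^{\Lambda(-\theta)}=e^{-\theta},\qquad
(1-q)e^{m\Lambda(\theta)}+qe^{\Lambda(\theta)}=e^{\theta},
\]
with $\theta_-=\infty$ if the second equation has none.

At $p=p(m)$ with $2\le m\le\Dm-2$, renewal-reward calculations give $\kappa=(1-q^{\Dm-m})/p$ and $\sigma_U^2=p(1-p)^2q/(1-q)$. For a $\{0,1\}$-valued harvest with correlation coefficient $\rho$, Theorem~\ref{thm:corner} becomes
\[
J_B-F(p)\sim\frac{(1-q^{\Dm-m})(1-p)}{2B}\left(\frac{1+\rho}{1-\rho}+\frac{(1-p)q}{1-q}\right).
\]
The battery needed for an excess of $\epsilon$ is thus of order $1/\epsilon$ at these rates, and of order $\log(1/\epsilon)$ between them.

\section{Effect of Temporal Correlation}
\label{sec:corr}

For $\rho\in[0,1)$, let $J_B(\rho)$ be the value of Problem~\ref{prob} when the harvest has transition matrix
\begin{equation}\label{eq:lazy}
\rho I+(1-\rho)P_E .
\end{equation}
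The marginal law of the harvest, and hence $F(p)$, does not depend on $\rho$. If $P_E$ is memoryless, $\rho$ is the correlation coefficient of consecutive harvests. The symmetric two-state case is the one simulated in \cite{CGG}.

\subsection{Large Batteries}

\begin{theorem}\label{thm:large}
Let $p>p_1$ and $0\le\rho<\rho'<1$. Then $J_B(\rho)<J_B(\rho')$ for all sufficiently large $B$. More precisely, $\theta^*$ is strictly decreasing in $\rho$ if $p$ is not a corner, and $\sigma_E^2$ is strictly increasing in $\rho$.
\end{theorem}
\begin{proof}
We use Karlin's theorem \cite[Theorem~5.2]{Karlin}: if $P_E$ is irreducible and stochastic, and $D$ is a positive diagonal matrix that is not a multiple of $I$, then the spectral radius of $D(\rho I+(1-\rho)P_E)$ is strictly increasing in $\rho$. It follows that $\Psi(\theta)$ is strictly increasing in $\rho$ for each $\theta\ne0$. Hence $\theta_-$ is nonincreasing. At $\theta=\theta_+(\rho')$ the function $\Psi$ vanishes for $\rho'$ and is negative for $\rho$, so $\theta_+(\rho)>\theta_+(\rho')$ by continuity.

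If $z$ solves $z(i)-P_Ez(i)=i-p$, then $\sigma_E^2=2\operatorname{Cov}(E_0,z(E_0))-\Var E_0$ in the stationary law. Passing to \eqref{eq:lazy} replaces $z$ by $z/(1-\rho)$. So the positive number $\sigma_E^2+\Var E_0$ is multiplied by $1/(1-\rho)$. Now apply Theorems~\ref{thm:exp} and~\ref{thm:corner}.
\end{proof}

\subsection{Arbitrary Batteries without Combining}

\begin{theorem}\label{thm:mono}
Let $g\equiv q$, $E^{\mathrm s}=0$ and $E^{\mathrm{tx}}=1$. Let $P_E$ be memoryless on $\mathcal E=\{0,H\}$, with any integer $H\ge1$. Then, for every $B\ge1$ and every $\Dm$, the function $J_B(\rho)$ is nondecreasing on $[0,1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:mono}.\end{proof}

In this setting, better prediction never outweighs longer droughts. The proof shows that the value of being in the harvesting state is a submartingale during a drought, whatever the transmitter does.

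\subsection{Correlation Can Help under HARQ}

Let $P_E$ be memoryless and uniform on $\{0,1\}$. Consider a link on which decoding takes essentially $k$ transmissions:
\begin{equation}\label{eq:link}
E^{\mathrm s}=0,\quad E^{\mathrm{tx}}=1,\quad R_{\max}=k-1,\quad
g(r)=\begin{cases}1-\Dm^{-2},&r<k-1,\\ \Dm^{-2},&r=k-1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:help}
There is an absolute constant $c_0>0$ with the following property. For every $B\ge1$ there are $k$ and $\rho\in(0,1)$ such that, for every $\Dm\ge8k$, the link \eqref{eq:link} satisfies
\[
J_B(\rho)\le(1-c_0)\,J_B(0).
\]
On the same link, $J_{B'}(\rho)>J_{B'}(0)$ for all sufficiently large $B'$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:help}.\end{proof}

The cap on the age can be arbitrarily large, so it is not the cause of this effect. The battery cannot hold the energy of a whole packet, which makes the delivery time random, and the transmitter can abandon packets that fall behind. In the proof, the value of this option grows with the burst length about twice as fast as the cost of irregular deliveries.

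\section{Conclusions}
\label{sec:concl}

For harvesting rates above the first corner, we have found the exact order of the AoI lost to a finite battery, with the exact exponent between corners and the exact constant at corners. Harvest and link enter both laws through separate quantities. Slowing down the harvest is harmful when the battery is large, and it is never helpful for on-off harvesting over a plain erasure link. With HARQ and a battery smaller than a packet, it can be beneficial. We have not treated the range $p\le p_1$ or the prefactor in Theorem~\ref{thm:exp}, and we do not know whether Theorem~\ref{thm:mono} extends to more than two harvest levels.

\appendices

\section{Proof of Lemma~\ref{lem:structure}}
\label{app:structure}

After $\Dm-1$ slots without $\new$, the state is $[\Dm]$. There $d_\lambda([\Dm],\idle)=\Dm-\gamma_\lambda>0$, so only $\new$ is tight. A successful new update leads to $[1]$. This proves (a).

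For (b), drop the subscript $\lambda$. Put $f(\delta)=\min(\delta,\Dm)$ and $h(\delta)=h([f(\delta)])$. By \eqref{eq:d}, for every policy and bounded stopping time $\tau$,
\begin{equation}\label{eq:verify}
h(x)\le\E_x\Big[\sum_{t<\tau}\big(\delta(X_t)+\lambda u(A_t)-\gamma\big)+h(X_\tau)\Big],
\end{equation}
with equality if and only if the actions used are almost surely tight.

\emph{Step 1: a tight $\idle$ is never followed by a tight $\retx$.} Suppose that $(\idle,\retx)$ is allowed at $(\delta,\delta^{tx},r)$. Then $\delta^{tx}+1<\Dm$ and $\delta^{tx}<\delta$. The order $(\retx,\idle)$ uses the same energy and gives the same law of the state after two slots. With probability $1-g(r)>0$, it lowers the age in the second slot from $f(\delta+1)$ to $\delta^{tx}+1$. By \eqref{eq:verify}, the order $(\idle,\retx)$ is not tight.

\emph{Step 2: packet lengths.} We have $h(x)\le h(\delta(x))$. Indeed, tight actions from $[\delta(x)]$ can be copied from $x$ up to the first $\new$, after which the states coincide. If $\idle$ or $\new$ is tight at $x$, then by Step 1 we can also copy in the other direction, so equality holds.

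A tight policy thus sends each packet in consecutive slots. Call the number of attempts after which the packet is abandoned its \emph{length}. Let $g_t=g(\min(t,R_{\max}))$ and $G_t=g_0\cdots g_{t-1}$. For $1\le n\le\Dm$ define
\[
Q(\delta,n)=\lambda E^{\mathrm s}+\sum_{t<n}G_t\big(f(\delta+t)-\gamma+\lambda E^{\mathrm{tx}}+(1-g_t)h(t+1)\big)+G_nh(\delta+n).
\]
Suppose that $\new$ is tight at $x$, and let $\delta=\delta(x)$. By \eqref{eq:verify} and the preceding paragraph, $h(x)\le Q(\delta,n)$ for all $n$, with equality for the length used by any tight continuation. Conversely, if $n$ minimizes $Q(\delta,\cdot)$, equality holds throughout. It is then tight to use length $n$ and, after $n$ failures, to continue as from $[f(\delta+n)]$.

Let $n(\delta)$ be the smallest minimizer. Call a deterministic tight policy \emph{short} if it gives length $n(\delta)$ to each packet generated at age $\delta$.

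\emph{Step 3: $n(\delta)\le k\triangleq n(\Dm)$ for all $\delta$.} Suppose instead that $k'=\max_\delta n(\delta)>k$, and put $m=k'-k$. Repeat the indices $k,k+1,\dots,k'-1$ periodically, and let $\omega_t$ be the product of $g_i$ over the first $t$ indices of this sequence.

Let $S_t$ be the probability that a short policy, started without a pending packet, has no success in its first $t$ slots. We claim that $S_t\ge\omega_t$. Along the path without successes, give index $i$ to the $(i+1)$th attempt of a packet, and index $-1$ to an idle slot, with $g_{-1}=1$. Since $g_i$ is nonincreasing, it suffices to show that, for each $j$, the periodic sequence has at least as many indices $\ge j$ among its first $t$ terms. This is clear for $j\le k$ and for $j\ge k'$. For $k<j<k'$, the policy's indices $\ge j$ come in runs of length at most $k'-j$, each preceded by at least $j$ smaller indices. In the periodic sequence the runs have length exactly $k'-j$, and each is preceded by only $j-k$ smaller indices. This proves the claim.

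Let
\[
\bar f=\Dm-f,\qquad Y(\delta)=h(\Dm)-h(\delta),\qquad Z(\delta)=\sum_{t\ge0}\omega_t\bar f(\delta+t).
\]
For $\delta<\Dm$, copy from $[\delta]$ a short policy for $[\delta+1]$ until the states coincide. Then \eqref{eq:verify} gives
\[
Y(\delta)-Y(\delta+1)\ge\sum_{t\ge0}S_t\big(\bar f(\delta+t)-\bar f(\delta+t+1)\big)\ge Z(\delta)-Z(\delta+1).
\]
So $Y-Z$ is nonincreasing. It vanishes for $\delta\ge\Dm$, and is therefore nonnegative. Using $\omega_{t+m}=\omega_m\omega_t$, and $G_{k+t}=G_k\omega_t$ for $t\le m$, we get
\begin{align*}
&\big[Q(\delta,k')-Q(\delta,k)\big]-\big[Q(\Dm,k')-Q(\Dm,k)\big]\\
&\qquad=G_k\Big(Y(\delta+k)-\omega_mY(\delta+k')-\sum_{t<m}\omega_t\bar f(\delta+k+t)\Big)\\
&\qquad=G_k\big((Y-Z)(\delta+k)-\omega_m(Y-Z)(\delta+k')\big)\ge0 .
\end{align*}
Since $k$ minimizes $Q(\Dm,\cdot)$, it follows that $Q(\delta,k)\le Q(\delta,k')$ for all $\delta$. This contradicts $n(\delta)=k'$ for some $\delta$.

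\emph{Step 4.} Take $\mathcal Z=\{(\Dm,1,1),[1],\dots,[k]\}$. Under any tight stationary policy, repeated failures lead to $(\Dm,1,1)$ by (a). By Step 2 the packet pending there has length at least $k$, so $[2],\dots,[k]$ are accessible. So is $[1]$, by (a).

A short policy generates a packet within $\Dm$ slots. By Step 3, its next success leads to one of $[1],\dots,[k]$. If there is no success for a further $2\Dm$ slots, it visits $(\Dm,1,1)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:eigen}}
\label{app:eigen}

(a) Let $\mathcal T\psi$ denote the right side of \eqref{eq:Gamma}. For $\epsilon\in(0,1)$, Brouwer's theorem gives a probability vector $\psi$ with $\mathcal T\psi+\epsilon\mathbf 1=r\psi$. Looking at the smallest coordinate shows $r\ge e^{-|s|\bar u}$, and summing the coordinates bounds $r$ from above. Letting $\epsilon\to0$ along a subsequence gives a probability vector with $\mathcal T\psi=r\psi$ and $r>0$.

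Suppose $\psi(x)=0$. Then $\psi$ vanishes on all states accessible from $x$ under a minimizing policy, hence on $\mathcal Z$. Also $r\psi\le e^{su(a)}P\psi$ for every tight action. Applying this along a tight policy that surely reaches $\mathcal Z$ in bounded time gives $\psi\equiv0$, a contradiction. So $\psi$ is positive.

Iterating \eqref{eq:Gamma} now gives
\begin{equation}\label{eq:Glimit}
\Gamma(s)=\lim_{n\to\infty}\frac1n\log\min_{\text{tight policies}}\E\exp\Big(s\sum_{t<n}u(A_t)\Big).
\end{equation}
Hence $\Gamma$ is unique and $\bar u$-Lipschitz. The analogous formula holds for $\Lambda$.

(b) For $\theta>0$, Lemma~\ref{lem:structure}(a) gives $\Gamma(\theta)\ge\theta/\Dm$, while $\Lambda(-\theta)\ge\log P_E(0,0)$. So $\Psi(\theta)>0$ for large $\theta$.

A tight stationary policy has a single recurrent class. Let $p'$ be its mean consumption. By the Poisson equation, its centered consumption is a martingale with bounded increments plus a bounded term, and the same holds for the harvest. Hoeffding's lemma and \eqref{eq:Glimit} give $\Psi(\theta)\le\theta(p'-p)+C\theta^2$ for all real $\theta$.

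If $F$ has slope $-\lambda$ just left of $p$, a minimizer for $F(p-\epsilon)$ satisfies $\mu(d_\lambda)=0$ and $\mu(u)<p$. Some vertex of the face $\{\mu(d_\lambda)=0\}$ then gives a tight stationary policy with $p'<p$. If the slope is $-\lambda<0$ just right of $p$, a minimizer for $F(p+\epsilon)$ has $\mu(d_\lambda)=0$ and $\mu(u)=p+\epsilon$, which gives a policy with $p'>p$. The two remaining claims follow. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exp}}
\label{app:exp}

Scale the eigenvectors so that $\psi_s,v_s\ge1$, and put
\[
M^\theta_t=\psi_\theta(X_t)\,v_{-\theta}(E_t)\,e^{-\theta b_t}.
\]
By \eqref{eq:battery}, \eqref{eq:Lambda} and \eqref{eq:Gamma}, whenever $A_t$ is tight,
\begin{equation}\label{eq:mart}
\E[M^\theta_{t+1}\mid\mathcal F_t]\ge e^{\Psi(\theta)+\theta O_t}M^\theta_t ,
\end{equation}
with equality if $A_t=\pi_\theta(X_t)$. By continuity, $\Psi(\theta_+)=0$, and $\Psi(-\theta_-)=0$ if $\theta_-<\infty$.

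\subsection{Lower Bound}

Fix any feasible policy. Call a slot \emph{bad} if its action is not tight, or if $\lambda O_t>0$. This event is $\mathcal F_t$-measurable. By \eqref{eq:gap}, it suffices to show that bad slots have expected frequency at least $cm$, where $m=e^{-\theta^*B}$.

Let $M^+=M^{\theta_+}$. Let $M^-=e^{-\theta_-B}M^{-\theta_-}$, or $M^-=0$ if $\theta_-=\infty$. Both lie in $[0,C]$. By \eqref{eq:mart}, both have nonnegative drift in slots that are not bad. At all times $\max(M^+_t,M^-_t)\ge m$. This is clear if $\theta_-=\infty$, and otherwise holds because $\theta_+b_t\le\theta^*B$ or $\theta_-(B-b_t)\le\theta^*B$.

The function $\varphi(y)=y-m\log(1+y/m)$ is nondecreasing for $y\ge0$, and $0\le\varphi(y)\le y$. It satisfies
\begin{equation}\label{eq:breg}
\varphi(y')-\varphi(y)-\varphi'(y)(y'-y)=m(\zeta-1-\log\zeta),\qquad \zeta=\frac{y'+m}{y+m}.
\end{equation}
The right side is nonnegative. It is at least $cm$ if $y\ge m$ and $y'\notin(y/2,2y)$.

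Consider a block of $n$ slots, conditionally on the history at its start. With probability at least $(\min_iP_E(i,0))^n$, nothing is harvested after its first slot. If, in addition, no slot is bad, then the battery falls by at least $\lfloor n/\Dm\rfloor-E_{\max}$ by Lemma~\ref{lem:structure}(a). Fix $n$, independently of $B$, so large that in this event $M^+$ at least doubles and $M^-$ at least halves.

Let $\beta$ be the conditional probability that the block contains a bad slot. Apply \eqref{eq:breg} to $M^+$ and $M^-$, each stopped at the first bad slot or at the end of the block. The linear terms have nonnegative mean. For a process that starts at or above $m$, the remainder has mean at least $cm(c-\beta)$. Undoing the stopping changes the expectations by at most $C\beta$. So over the block, $\varphi(M^+)+\varphi(M^-)$ increases in expectation by at least $cm-C\beta$.

This quantity is bounded. Summing over blocks therefore shows that the long-run mean of $\beta$ is at least $cm$.

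\subsection{Upper Bound}

We use two rules, which will also serve in Appendix~\ref{app:corner}.
\begin{itemize}
\item The \emph{low rule} follows $\pi_\theta$, except that when $b_t<\bar u$ it starts a \emph{recovery}. In a recovery it idles until the battery reaches a constant level $\bar b$.
\item The \emph{high rule} follows $\pi_{-\theta}$.
\end{itemize}

\begin{lemma}\label{lem:boundary}
Let $\lambda$ be a price at $p>p_1$ and let $\theta>0$. For a suitable $\bar b$, the following hold whenever $\ell$ and $B-\ell$ exceed a constant, with $C$ independent of $\ell$.
\begin{enumerate}
\item[(a)] If $\Psi(\theta)\le0$ and the low rule is used whenever $b_t<\ell$, the expected frequency of recovery slots is at most $Ce^{-\theta\ell}$.
\item[(b)] If $\Psi(-\theta)\le0$ and the high rule is used whenever $b_t\ge B-\ell$, the expected frequency of overflow is at most $Ce^{-\theta\ell}$.
\end{enumerate}
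\end{lemma}
\begin{proof}
(a) Below $\ell$ and outside recoveries there is no overflow, and $M^\theta$ is a supermartingale. So from level $b$, the probability of starting a recovery before reaching $\ell$ is at most $Ce^{-\theta b}$. Choose $\bar b\ge\bar u$ so that this is at most $1/2$ for $b\ge\bar b$. Each recovery has expected duration at most $C$. Every sojourn below $\ell$, except possibly the first, starts at a level of at least $\ell-\bar u$. It therefore contains at most $Ce^{-\theta\ell}$ recovery slots in expectation. At most one sojourn starts in each slot.

(b) Consider the bounded process $e^{-\theta B}M^{-\theta}_t$. Its drift is at most $Ce^{-\theta\ell}$ when $b_t<B-\ell$, and at most $0$ otherwise. In a slot with overflow we have $b_t>B-E_{\max}$ and $O_t\ge1$, so the drift is at most $-c$ by the equality case of \eqref{eq:mart}. The average drift tends to zero, which gives the claim.
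\end{proof}

If $\theta_-<\infty$, put $\ell=\lfloor B\theta^*/\theta_+\rfloor$. Use the low rule with $\theta_+$ below $\ell$, and the high rule with $\theta_-$ elsewhere. All actions outside recoveries are tight. By \eqref{eq:gap} and Lemma~\ref{lem:boundary}, the excess is at most
\[
Ce^{-\theta_+\ell}+Ce^{-\theta_-(B-\ell)}\le Ce^{-\theta^*B}.
\]

If $\theta_-=\infty$, then $\theta^*=\theta_+$. Use the low rule below $\ell=B-C_1$, for a large constant $C_1$. When $\lambda=0$, any tight policy may be used from $\ell$ upwards.

When $\lambda>0$, a single policy $\pi$ equals $\pi_{-\theta}$ for an unbounded set of $\theta$ with $\Psi(-\theta)\le0$. Take a cycle of the chain $(X_t,E_t)$ under $\pi$, with probability $w>0$ and net energy gain $y$. Equations \eqref{eq:Lambda} and \eqref{eq:Gamma} give $we^{\theta y}\le1$ for these $\theta$, so $y\le0$. The net gain along any path is therefore at most $|\mathcal X||\mathcal E|E_{\max}$. For large $C_1$, using $\pi$ from $\ell$ upwards causes no overflow.

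In both cases the excess is at most $Ce^{-\theta_+B}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:corner}}
\label{app:corner}

Let $h^\pm$ and $d^\pm$ belong to the prices $\lambda^\pm$, and put
\[
D^\pm_t=d^\pm(X_t,A_t)+\lambda^\pm O_t\ge0,\qquad w=(h^+-h^-)/\kappa .
\]
Subtracting the two instances of \eqref{eq:d} gives
\begin{equation}\label{eq:w}
u-p+Pw-w=(d^+-d^-)/\kappa .
\end{equation}
Let $z$ solve $z(i)-P_Ez(i)=i-p$. Let $V_z(E_t)$ and $V_w(X_t,A_t)$ be the conditional variances of $z(E_{t+1})$ and $w(X_{t+1})$ given $\mathcal F_t$.

The stationary mean of $V_z$ is $\sigma_E^2$. Moreover $V_z(0)>0$, since otherwise $P_E(0,0)>0$ would force $P_Ez(0)=z(0)$, that is, $p=0$. Thus $\sigma_E^2>0$.

The laws $\mu$ with $\mu(u)=p$ and $\mu(\delta)=F(p)$ form the face $\{\mu(d^++d^-)=0\}$ of $\mathcal M$. On their supports \eqref{eq:w} is a Poisson equation, so $\sigma_U^2$ is the minimum of $\mu(V_w)$ over this face. The minimum is attained on a recurrent class of a deterministic policy $\pi^\circ$, and this class contains $[1]$ by Lemma~\ref{lem:structure}(a). Linear programming duality also gives
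\begin{equation}\label{eq:penalty}
\mu(V_w)\ge\sigma_U^2-C\mu(d^++d^-)\qquad\text{for all }\mu\in\mathcal M .
\end{equation}
Write $\sigma^2=\sigma_E^2+\sigma_U^2$.

Define the corrected battery level $Y_t=b_t+z(E_t)-w(X_t)$ and its increment $\xi_t=Y_{t+1}-Y_t$. Then $|Y_t-b_t|\le C$, $|\xi_t|\le C$, and
\begin{equation}\label{eq:Y}
\E[\xi_t\mid\mathcal F_t]=\frac{D^-_t-D^+_t}{\kappa},\qquad
\Var(\xi_t\mid\mathcal F_t)=V_z(E_t)+V_w(X_t,A_t).
\end{equation}

Consider a finite-memory policy in a stationary regime, with average age $F(p)+\epsilon$. By \eqref{eq:gap}, $\E D^+_t=\E D^-_t=\epsilon$. Since $(Y_t-B/2)^2$ has constant mean,
\begin{equation}\label{eq:second}
\E\xi_t^2=\frac2\kappa\,\E\big[(Y_t-B/2)(D^+_t-D^-_t)\big].
\end{equation}

\subsection{Lower Bound}

Take an optimal stationary policy. The right side of \eqref{eq:second} is at most $2(B+C)\epsilon/\kappa$. By \eqref{eq:penalty} and \eqref{eq:Y}, the left side is at least $\sigma^2-C\epsilon$. Hence $\epsilon\ge\kappa\sigma^2/(2B)-CB^{-2}$.

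\subsection{Upper Bound}

Let $\ell=\lceil C_1\log B\rceil$, with $C_1$ large. We use three modes, with a small fixed $\theta>0$ given by Lemma~\ref{lem:eigen}(b).
\begin{itemize}
\item If $b_t<\ell$, enter the \emph{low mode}. It uses the low rule for the price $\lambda^+$.
\item If $b_t\ge B-\ell$, enter the \emph{high mode}. It uses the high rule for $\lambda^-$, or any stationary policy that is tight for $\lambda^-$ if $\lambda^-=0$.
\item Otherwise keep the current mode, except that the \emph{middle mode} is entered when $X_t=[1]$. It uses $\pi^\circ$.
\end{itemize}

Call a slot \emph{exceptional} if it is a recovery slot, if $\lambda^-O_t>0$, if it is in the low mode with $b_t>2\ell$, or if it is in the high mode with $b_t<B-2\ell$. The first two events have probability at most $Ce^{-c\ell}$ by Lemma~\ref{lem:boundary}. Each of the other two requires $c\ell$ consecutive tight actions without a visit to $[1]$, so the same bound follows from Lemma~\ref{lem:structure}(a). Choose $C_1$ so that the total probability is $O(B^{-3})$.

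In a slot that is not exceptional, $D^-_t>0$ implies $b_t\le2\ell$, and $D^+_t>0$ implies $b_t\ge B-2\ell$. So \eqref{eq:second} gives
\begin{equation}\label{eq:up}
\frac2\kappa(B-4\ell-C)\,\epsilon\le\E\xi_t^2+CB^{-2}.
\end{equation}
In particular, $\epsilon=O(1/B)$. It remains to show that $\E\xi_t^2\le\sigma^2+O(\ell/B)$.

Apply stationarity to the convex function $(\max(4\ell-Y_t,0))^2$. Its derivative is $O(\ell)$, and its Taylor remainder equals $\xi_t^2$ when $b_t\le3\ell$. By \eqref{eq:Y},
\[
V_z(0)\Pr(E_t=0,\,b_t\le3\ell)\le\E[\xi_t^2;\,b_t\le3\ell]\le C\ell\epsilon .
\]
From $b_t\le2\ell$, the event $\{E_{t+1}=0,\ b_{t+1}\le3\ell\}$ has probability at least $c$. Thus $\Pr(b_t\le2\ell)=O(\ell/B)$. The same argument bounds $\Pr(b_t\ge B-2\ell)$. The middle mode therefore has probability $1-O(\ell/B)$.

On the recurrent class of $\pi^\circ$, solve $V_w+Py-y=\sigma_U^2$, and extend $y$ by zero. The function $Py-y$ has stationary mean zero, so $\E V_w=\sigma_U^2+O(\ell/B)$. The squared drift in \eqref{eq:Y} has mean $O(\epsilon)$. Hence $\E\xi_t^2=\sigma^2+O(\ell/B)$, and \eqref{eq:up} completes the proof. \hfill$\square$

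\section{Proof of Theorem~\ref{thm:mono}}
\label{app:mono}

Replacing each retransmission by a new update changes neither the energy used nor the success probability, and does not increase the age. So we use only $\idle$ and $\new$. For functions $f(b,\delta)$, with $\delta'=\min(\delta+1,\Dm)$, define
\begin{align*}
\mathsf Af(b,\delta)&=f(b,\delta'),&
\mathsf Kf(b,\delta)&=qf(b-1,\delta')+(1-q)f(b-1,1),\\
\mathsf Sf(b,\delta)&=f(\min(b+1,B),\delta),&
\mathsf Tf&=\delta+\min(\mathsf Af,\mathsf Kf),
\end{align*}
where $\mathsf Kf=+\infty$ at $b=0$. Let $\partial$ be the forward difference in $\delta$. We use two closed convex cones:
\begin{align*}
\mathcal V&=\{U:\ \partial U\ge0,\ \ \partial U(b,\cdot)\ge q\,\partial U(b-1,\cdot)\text{ for }b\ge1\},\\
\mathcal C&=\{f:\ f\ge0,\ \ \partial f\ge0,\ \ \mathsf Af\le\mathsf Kf\}.
\end{align*}
An inequality like the one defining $\mathcal V$ is used in \cite{Wang} to obtain threshold policies.

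\emph{Step 1: $\mathsf S$ and $\mathsf T$ preserve $\mathcal V$.} This is clear for $\mathsf S$. For $U\in\mathcal V$ and $b\ge1$,
\begin{equation}\label{eq:thr}
\partial\mathsf KU(b,\cdot)=q\,\partial\mathsf AU(b-1,\cdot)\le\partial\mathsf AU(b,\cdot).
\end{equation}
An increment of a minimum lies between the increments of its two terms. Hence $\partial\mathsf TU\ge0$, and
\[
\partial\mathsf TU(b,\cdot)\ge1+q\,\partial\mathsf AU(b-1,\cdot)\ge q\,\partial\mathsf TU(b-1,\cdot).
\]

\emph{Step 2: if $f\in\mathcal C$, $\partial\tilde f\ge0$ and $\mathsf Af\le\tilde f\le\mathsf Kf$, then $\tilde f\in\mathcal C$.} For $b\ge1$,
\[
\mathsf K\mathsf Af-\mathsf A\mathsf Kf=(1-q)\big(f(b-1,2)-f(b-1,1)\big)\ge0 .
\]
So $\mathsf A\tilde f\le\mathsf A\mathsf Kf\le\mathsf K\mathsf Af\le\mathsf K\tilde f$.

\emph{Step 3: if $U'\in\mathcal V$ and $f=U-U'\in\mathcal C$, then $\mathsf TU-\mathsf TU'\in\mathcal C$.} At $b=0$ the difference is $\mathsf Af$. For $b\ge1$, since $\mathsf Af\le\mathsf Kf$,
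\begin{equation}\label{eq:median}
\mathsf TU-\mathsf TU'=\min\big(\mathsf Kf,\ \mathsf Af+\max(\mathsf AU'-\mathsf KU',0)\big).
\end{equation}
This lies between $\mathsf Af$ and $\mathsf Kf$, and is nondecreasing in $\delta$ by \eqref{eq:thr}. Step 2 applies.

\emph{Step 4: if $U\in\mathcal V$ and $f=U-\mathsf SU\in\mathcal C$, then $\mathsf Sf\in\mathcal C$ and $\mathsf TU-\mathsf S\mathsf TU\in\mathcal C$.} The function $\mathsf Sf$ inherits the defining inequalities for $b<B$, and vanishes at $b=B$. So $\mathsf Sf\in\mathcal C$.

Let $\tilde f=\mathsf TU-\mathsf S\mathsf TU$. For $1\le b<B$ it is given by \eqref{eq:median} with $U'=\mathsf SU$. At $b=B$ it equals $0=\mathsf Af$. At $b=0$ it equals
\[
\max\big(\mathsf Af(0,\delta),\ (1-q)(U(0,\delta')-U(0,1))\big).
\]
In each case $\tilde f$ meets the conditions of Step 2.

\emph{Step 5: the value of harvesting.} Label the harvest states $0$ (off) and $1$ (on), with stationary probabilities $\nu_0$ and $\nu_1$. Value iteration for correlation $\rho$ and discount factor $\beta<1$ reads
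\[
W_i=\beta\big(\rho V_i+(1-\rho)(\nu_0V_0+\nu_1V_1)\big),\qquad
V_0\leftarrow\mathsf TW_0,\qquad V_1\leftarrow\mathsf T\mathsf S^HW_1 .
\]
Starting from zero, it preserves the properties $V_i\in\mathcal V$, $V_i-\mathsf SV_i\in\mathcal C$ and $V_0-V_1\in\mathcal C$. The first two follow from Steps 1 and 4. The third follows from Step 3, because
\[
W_0-\mathsf S^HW_1=\beta\rho(V_0-V_1)+\sum_{j<H}\mathsf S^j(W_1-\mathsf SW_1)\in\mathcal C .
\]
Let the number of iterations tend to infinity, and then let $\beta\to1$. The optimal gain is constant, so we obtain a solution $(h_0,h_1)$ of the average-cost optimality equation for $\rho$, with $G\triangleq h_0-h_1\in\mathcal C$.

\emph{Step 6: comparison.} Let $\rho<\rho'<1$. Run an optimal stationary policy for $\rho'$ in a stationary regime. Put $Z_t=(b_t,\Delta_t^{rx})$, and let $y_i$ be the mean of $G(Z_{t+1})$ given that the harvest state in slot $t$ is $i$.

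The optimality equation for $\rho$ holds as an inequality for every action. Average it over this regime. The two transition matrices differ by $(\rho'-\rho)(I-P_E)$, so
\begin{equation}\label{eq:compare}
J_B(\rho')-J_B(\rho)\ge(\rho'-\rho)\,\nu_0\nu_1\,(y_0-y_1).
\end{equation}
In a slot without harvest, the conditional mean of $G(Z_{t+1})$ is $\mathsf AG(Z_t)$ or $\mathsf KG(Z_t)$. Both are at least $G(Z_t)$. Therefore $y_0\ge\E[G(Z_t)\mid E_t=0]$.

Given $E_{t-1}$, the variables $Z_t$ and $E_t$ are independent. So the last expectation is a convex combination of $y_0$ and $y_1$, with positive weight on $y_1$. Thus $y_0\ge y_1$, and \eqref{eq:compare} proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:help}}
\label{app:help}

Take $k=K_0L$ and $\rho=1-2/L$. Here $K_0$ is a large absolute constant, and the integer $L$ tends to infinity with $B$ fixed. All estimates below are uniform in $\Dm\ge8k$.

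\subsection{Memoryless Harvest}

We show that $J_B(0)\ge3k-o(k)$. Call a delivery \emph{regular} if it occurs at the $k$th or a later attempt of its packet. Let $\tilde\Delta_t$ be the age computed from regular deliveries only, capped at $4k$. Then $\Delta^{rx}_t\ge\tilde\Delta_t$, unless some other delivery occurred in the last $4k$ slots. That event has probability at most $4k\Dm^{-2}$, so $\E\Delta^{rx}_t\ge\E\tilde\Delta_t-1$.

Let $n=\lfloor2k-k^{2/3}\rfloor$. By Hoeffding's inequality, a given window of $n$ slots harvests $k-B$ or more units with probability at most $e^{-ck^{1/3}}$. In any other window, fewer than $k$ transmissions are possible.

Consider a stretch of $k^2$ slots together with the preceding $4k$ slots. With probability $1-o(1)$, no window meeting them allows $k$ transmissions. In that event, $\tilde\Delta_t\ge n$ throughout the stretch, and regular deliveries are at least $n$ slots apart. Between them, $\tilde\Delta_t$ grows by one per slot up to $4k\ge2n$. Its average over each complete interval between regular deliveries is therefore at least $(3n-1)/2$. The two incomplete intervals lower the sum over the stretch by $O(k^2)$. This proves the claim.

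\subsection{Correlated Harvest}

The harvest now changes state with probability $1/L$ in each slot. The gaps $\tau_i$ between successive harvesting slots are i.i.d. A gap equals $1$ with probability $1-1/L$, and otherwise equals $1$ plus a geometric variable of mean $L$. Thus $\E\tau_i=2$ and $\Var\tau_i=2L-2$.

After storing one unit, the policy transmits in the harvesting slots only. Suppose that the current packet has been sent $j<k$ times. It is retransmitted if its age is at most $3j$, and is replaced by a new one otherwise. After a $k$th attempt the \emph{cycle} ends, and the next harvesting slot carries a new packet. If a packet is decoded early, the schedule is kept and its remaining attempts are replaced by idling.

A packet that completes its schedule is lost with probability at most $\Dm^{-2}$. At a cost of at most $1$ in average age, we may therefore assume that delivery occurs exactly at the end of each cycle. We also ignore the cap, which only increases the age.

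The cycles are i.i.d. Number the gaps of a cycle from the previous delivery, and put $S_j=\sum_{i=2}^{j+1}(\tau_i-3)$. Packets are replaced at the strict ascending ladder epochs of $S$. The number $N$ of discarded attempts is the first such epoch, counting $0$, that is followed by $k-1$ steps without another. In particular, $S_N\ge\max_{j<k}S_j$.

The cycle has length $T=\tau_1+\dots+\tau_{N+k}$. Since $N+k$ is a stopping time, $\E T=2(k+\E N)$. The age just after the delivery is at most $T-S_N-3N$, and is independent of the next cycle. The renewal-reward theorem gives
\begin{align}
J_B(\rho)&\le\E[T-S_N-3N]+\frac{\E T^2}{2\E T}+1\nonumber\\
&=3k-\E S_N+\frac{\Var T}{2\E T}+1.\label{eq:ren}
\end{align}

A direct calculation gives
\[
\E e^{S_1/(4L)}\le e^{-1/(2L)}\Big(1+\frac1{3L}\Big)\le e^{-1/(6L)}.
\]
By the maximal inequality for supermartingales,
\[
\Pr\Big(\sup_{j\ge m}S_j>y\Big)\le e^{-m/(6L)-y/(4L)}.
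\]
Hence $\E N^2=O(L^2)$, and $\E S_N\ge\E W-4Le^{-K_0/6}$, where $W=\sup_{j\ge0}S_j$.

We bound $\E W$ by Kingman's argument \cite{Kingman}. Let $S'$ be an independent copy of $S_1$. Then $W$ has the law of $\max(W+S',0)$, and $I=\max(-W-S',0)$ lies in $[0,2]$. Comparing first and second moments gives $\E I=1$ and
\[
2\E W=\E S_1^2-\E I^2\ge2L-3 .
\]

By Wald's second identity,
\[
\sqrt{\Var T}\le\sqrt{(2L-2)(k+\E N)}+2\sqrt{\E N^2}.
\]
Therefore $\Var T/(2\E T)\le(L/2)(1+O(K_0^{-1/2}))$, with an absolute implied constant. For $K_0$ large, \eqref{eq:ren} gives
\[
J_B(\rho)\le3k-\frac L4+3=3k\Big(1-\frac1{12K_0}\Big)+3 .
\]
Together with $J_B(0)\ge3k-o(k)$, this proves the first assertion, with $c_0=1/(24K_0)$ and $L$ large.

Finally, sending one packet $k$ times in a row every $4k$ slots shows that $F(1/4)\le3k+1$. By \eqref{eq:suff}, $p=1/2$ exceeds $p_1$. The second assertion follows from Theorem~\ref{thm:large}. \hfill$\square$

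\begin{thebibliography}{99}

\bibitem{Bacinoglu} B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' arXiv:1905.06679, 2019.

\bibitem{Arafa} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020.

\bibitem{Wu} X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' \emph{IEEE Trans. Green Commun. Netw.}, vol.~2, no.~1, 2018.

\bibitem{Feng} S.~Feng and J.~Yang, ``Age of information minimization for an energy harvesting source with updating erasures: With and without feedback,'' arXiv:1808.05141, 2018.

\bibitem{Rateless} ``Information freshness with energy harvesting and rateless coding,'' arXiv:2612.49052.

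\bibitem{CGG19} E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``Average age of information with hybrid ARQ under a resource constraint,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, no.~3, 2019.

\bibitem{CGG} E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``Learning to minimize age of information over an unreliable channel with energy harvesting,'' arXiv preprint, June 2021.

\bibitem{SK} R.~Srivastava and C.~E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' arXiv:1009.0569.

\bibitem{Edalat} N.~Edalat, M.~Motani, J.~Walrand, and L.~Huang, ``Control of systems that store renewable energy,'' in \emph{Proc. ACM e-Energy}, 2014.

\bibitem{Onyeze} C.~Onyeze, S.~R. Sinclair, C.~Hssaine, and S.~Banerjee, ``Sequential fair allocation with replenishments: A little envy goes an exponentially long way,'' arXiv:2508.21753, 2025.

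\bibitem{Michelusi} N.~Michelusi, K.~Stamatiou, and M.~Zorzi, ``Transmission policies for energy harvesting sensors with time-correlated energy supply,'' \emph{IEEE Trans. Commun.}, vol.~61, no.~7, 2013.

\bibitem{Ross} S.~M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~15, 1978.

\bibitem{CCP} C.-S. Chang, X.~Chao, and M.~Pinedo, ``Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~23, 1991.

\bibitem{HM} R.~A. Howard and J.~E. Matheson, ``Risk-sensitive Markov decision processes,'' \emph{Management Science}, vol.~18, no.~7, 1972.

\bibitem{KWC} G.~Kesidis, J.~Walrand, and C.-S. Chang, ``Effective bandwidths for multiclass Markov fluids and other ATM sources,'' \emph{IEEE/ACM Trans. Netw.}, vol.~1, no.~4, 1993.

\bibitem{Harrison} J.~M. Harrison, \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.

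\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{Karlin} S.~Karlin, ``Classifications of selection-migration structures and conditions for a protected polymorphism,'' \emph{Evolutionary Biology}, vol.~14, pp.~61--204, 1982.

\bibitem{Wang} L.~Wang, F.~Peng, X.~Chen, and S.~Zhou, ``Optimal information update for energy harvesting sensor with reliable backup energy,'' \emph{Entropy}, vol.~24, 2022.

\bibitem{Kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.

\end{thebibliography}

\end{document}
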